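# The Limit of Linear Convergence in Games with Entropy Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much entropy regularization is needed before a quantal response equilibrium (QRE) of a general $n$-agent game can be found at a linear rate. Sun, Liu, Kumar and Shahrampour showed that independent natural policy gradient (NPG), with exact policy evaluation, has such a rate when the regularization $\tau$ exceeds twice the total number of actions. We prove that no algorithm with the same oracle, even a centralized and randomized one, can extend such a guarantee to $\tau=o(\sqrt n)$. We also determine what replaces the linear rate. When $V=n/\tau^2$ is a large constant, the worst-case number of oracle calls needed for relative accuracy $\epsilon$ is $(\log(1/\epsilon))^{\Theta(V)}$. The lower bound uses two actions per agent. The upper bound is independent of the numbers of agents and actions.

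## I. INTRODUCTION

In multi-agent reinforcement learning, each agent optimizes a reward that the other agents keep changing, so gradient methods may cycle. Entropy regularization is a common remedy. It makes every response less sensitive, and it replaces the Nash equilibrium by the QRE [2].

Sun et al. [1] showed that enough regularization works in every game. If rewards lie in $[0,1]$ and $\tau>2\sum_i|\mathcal A_i|$, independent NPG converges linearly. Since a large $\tau$ makes the agents nearly random, one would like to keep this rate with much less regularization, perhaps through optimism, higher-order updates or coordination.

In this paper, we find how far any such improvement can go. We keep the games, the oracle and the error measure of [1], and we allow an arbitrary algorithm.

### A. Contributions

Write $V=n/\tau^2$, and call a policy $\epsilon$-accurate if its QRE-gap is at most $\epsilon/\tau$.

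1. In Section III-A we show that, for each large fixed $V$, every algorithm needs $(\log(1/\epsilon))^{c_0V}$ oracle calls in the worst case. Here $c_0>0$ is an absolute constant.
2. In Sections III-B and III-C we give an algorithm that uses $O_V\big((\log(1/\epsilon))^{\lfloor V/4\rfloor+2}\big)$ calls. For large $V$, the best error after $k$ calls, uniformly in $n$, is therefore $\exp(-k^{\Theta(1/V)})$.
3. We deduce that $\mathrm{poly}(n,\log(1/\epsilon))$ calls suffice if and only if $\tau=\Omega(\sqrt n)$. NPG converges linearly for $\tau>\sqrt n/2$, so its regularization requirement is optimal among all algorithms up to a constant factor.

The obstruction is specific to high accuracy: $\mathrm{poly}(n,1/\epsilon)$ calls still suffice at $\tau=\sqrt{n/\log n}$.

### B. Related Works

*a) Regularized Learning in Games:* Convergence for every $\tau>0$ is known for zero-sum games [3] and potential games [4]. For general games, [1] and [5] give sufficient conditions that grow at least linearly with $n$ in the worst case. Wang [6] gives a sharp spectral condition for contraction of affine logit systems. These works analyze particular dynamics. Their thresholds do not limit other algorithms, since an unstable equilibrium may still be easy to find.

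*b) Lower Bounds for Equilibria:* Building on [7], exponential query and communication lower bounds for approximate Nash equilibria with many agents were proved in [8]–[10]. See [11] for two agents. These bounds hold at constant accuracy, where our problem needs only $O_V(1)$ calls. They also do not directly cover an exact oracle. As Hadiji et al. [12] observe, one exact answer can identify a game whose payoffs come from a known countable set. The exact-oracle bounds of [12], [13] concern unregularized zero-sum matrix games. We know of no earlier lower bound for all algorithms near $\tau=\sqrt n$.

*c) Techniques:* Our reduction from disjointness uses the symmetrization idea of Raz and Wigderson [14], in the form developed in [15], [16], [11]. The sharing scheme over $\mathbb Z_4$ is the gadget of Göös and Pitassi [16]. Letting agents report local shares of a fixed-point instance comes from [10], and our stable points resemble solutions of Pure-Circuit [17]. The upper bound combines Lyapunov–Schmidt reduction with a determinant argument of the kind used for greedy reduced bases [18].

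## II. PROBLEM FORMULATION

We write $[n]=\{1,\dots,n\}$ and use $|\cdot|$ for the Euclidean norm. Unless called absolute, constants $c,C>0$ and asymptotic notation may depend on $V$ and on parameters declared fixed. They depend on nothing else.

### A. Multi-Agent Games

Agent $i\in[n]$ has a finite action set $\mathcal A_i$ and a reward $r_i:\prod_j\mathcal A_j\to[0,1]$. A policy $\pi=\prod_i\pi_i$ is a product distribution, with marginalized rewards
$$\bar r_i^\pi(a_i)=\mathbb E_{a_{-i}\sim\pi_{-i}}\,r_i(a_i,a_{-i}).$$

An *oracle call* submits a policy $\pi$ and returns all the numbers $\bar r_i^\pi(a_i)$ exactly. An *algorithm* is any measurable, possibly randomized, rule that chooses calls and an output from earlier answers. Its cost is its worst-case number of calls.

### B. Entropy Regularization in Games

The regularized reward $\hat r_i(\pi)$ is $\mathbb E_\pi r_i$ plus $\tau$ times the entropy of $\pi_i$. Its maximizer over $\pi_i$ is $\pi_i^+\propto\exp(\bar r_i^\pi/\tau)$, and $\pi$ is a QRE if $\pi=\pi^+$. As in [1],
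$$\textit{QRE-gap}(\pi)=\max_{i,\pi_i'}\big[\hat r_i(\pi_i',\pi_{-i})-\hat r_i(\pi)\big]=\tau\max_i \mathrm{KL}(\pi_i\|\pi_i^+).\tag{1}$$
By Hoeffding's lemma, the uniform policy has gap at most $1/(8\tau)$. This sets the scale.

**Definition II.1.** A policy is *$\epsilon$-accurate* if its QRE-gap is at most $\epsilon/\tau$.

Hoeffding's lemma also bounds the KL divergence between the responses to reward vectors $u,u'$ by $\|u-u'\|_\infty^2/(2\tau^2)$. Pinsker's inequality gives $\|\bar r_i^{\pi^+}-\bar r_i^\pi\|_\infty^2\le\frac12\sum_j\mathrm{KL}(\pi_j\|\pi_j^+)$. Hence
$$\textit{QRE-gap}(\pi^+)\le\frac1{4\tau}\sum_j\mathrm{KL}(\pi_j\|\pi_j^+)\le\frac n{4\tau^2}\,\textit{QRE-gap}(\pi).\tag{2}$$
The map $\pi\mapsto\pi^+$ is NPG with step size $1/\tau$, which thus converges linearly for $\tau>\sqrt n/2$. We claim no novelty for this elementary bound.

## III. MAIN RESULTS

### A. Lower Bound

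We use four lemmas, proved in the Appendix. The first two give a fixed-point problem that is hard for exact linear measurements. The other two place it inside a game.

Fix an integer $B\ge2$, and let $Q$ be a large power of two. Put $\Sigma=\{0,\dots,Q-1\}^B$ and $N=Q^B$, and write $0$ for the all-zero word. A permutation $\sigma$ of $\Sigma$ defines two tables:
$$S(v)=\sigma(v),\qquad P(w)=\sigma^{-1}(w)\ \text{ for }w\ne0,\qquad P(0)=0.$$

Split each bit of these tables into shares $\alpha,\alpha'\in\mathbb Z_4$, so that the bit is $1$ exactly when $\alpha+\alpha'\in\{2,3\}$. The first shares of a table entry form $2B$ digits in base $Q$, and so do the second shares. Let $M\in\mathbb R^{8BN}$ list all these digits. We call any such $M$ an *instance*, with *answer* $v_0=\sigma^{-1}(0)$.

**Lemma III.1.** *Let $\xi$ be a standard Gaussian vector. Suppose an algorithm makes adaptive exact linear measurements of $M+Q^{-3}\xi$ and, for every instance $M$, returns the answer with probability at least $0.65$. Then it needs $\Omega(N/\log N)$ measurements.*

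Given $G:\mathbb R^d\to\{0,\dots,Q-1\}^d$, call $y$ *stable* if the following holds for every coordinate $b$. Whenever $G_b$ has a constant value $j$ on the cube $y+[-\frac1{10},\frac1{10}]^d$, we have $|y_b-j|\le\frac1{10}$.

**Lemma III.2.** *Let $d=10B+1$. Each instance has a Borel map $G^M:\mathbb R^d\to\{0,\dots,Q-1\}^d$ such that rounding the first $B$ coordinates of any stable point gives the answer. For each $y$ and $b$, the value $G_b^M(y)$ is either independent of $M$ or an entry of $M$ whose position is independent of $M$.*

In particular, $G^M$ extends to real vectors $M$ as an affine function of $M$.

Let $\mathcal W$ be the space of real functions $h(y)=\int e^{\mathrm i\langle\omega,y\rangle}d\nu(\omega)$, with $\nu$ a complex measure, for which
$$\|h\|_{\mathcal W}=\int e^{|\omega|^2/2}\,d|\nu|(\omega)<\infty .$$
Adding unused variables does not change this norm.

**Lemma III.3.** *Fix $p\ge1$, $A\ge1$ and $V\ge12p(A+7)^2$. Let $n$ be large and $\tau=\sqrt{n/V}$. To each $H:\mathbb R^p\to\mathbb R^p$ with components in $\mathcal W$, one can assign rewards for $n$ two-action agents, affinely in $H$, with these properties.*

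*(a) If all $\|H_g\|_{\mathcal W}\le A$, the rewards lie in $[0,1]$. For $\epsilon\le1$, every $\epsilon$-accurate policy then determines a point $y$, by a rule independent of $H$, with*
$$\|H(y)-y\|_\infty\le C\big(\sqrt\epsilon+e^{-n^{1/5}}\big).$$

*(b) A component $H_g$ that does not involve $y_g$ enters each oracle answer through a single real linear functional, determined by the submitted policy.*

The norm $\|\cdot\|_{\mathcal W}$ permits fine detail only at a tiny amplitude. We therefore need an amplifier with unlimited gain and bounded norm.

**Lemma III.4.** *There are absolute constants $A\ge1$ and $C,\gamma_0>0$, a function $\rho:\mathbb R^6\to\mathbb R$ that is Lipschitz on bounded sets, and maps $\Gamma_\beta:\mathbb R^6\times\mathbb R\to\mathbb R^6$ for $0<\beta\le1$, with these properties. Every component of $\Gamma_\beta$ has $\mathcal W$-norm at most $A$. If $t\in[0,1]$, $\beta\le\gamma\le\gamma_0$ and*
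$$|\Gamma_\beta(Y,z)-Y|\le\beta\gamma,\qquad |z-\beta t|\le\beta\gamma,$$
*then $|Y|\le2$ and $|\rho(Y)-t|\le C\gamma$.*

The idea is to start from a map with a whole surface of fixed points, along which an arbitrarily weak force can steer. The map must have no other fixed point, since an algorithm could output that one. The surface must therefore carry the full fixed-point index, which is one. We use the real projective plane, whose Euler characteristic is one.

**Theorem III.5.** *There are absolute constants $c_0,V_0>0$ such that each $V\ge V_0$ has a constant $L_V$ with the following property. Let $\tau=\sqrt{n/V}$ and $L_V\le\log(1/\epsilon)\le n$. Suppose an algorithm returns an $\epsilon$-accurate policy with probability at least $2/3$ in every game with $n$ agents and two actions each. Then it needs at least*
$$\big(\log(1/\epsilon)\big)^{c_0V}$$
*oracle calls.*

*Proof.* Take $A$ from Lemma III.4. Let $B$ be the largest integer for which $d=10B+1$ and $p=7d$ satisfy $12p(A+7)^2\le V$. For large $V_0$, we have $B-1\ge22c_0V$ with $c_0>0$ absolute. Put $L=\log(1/\epsilon)$, choose a power of two $Q\in(L^{1/21}/2,L^{1/21}]$, and set
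$$\gamma=Q^{-2},\qquad\beta=e^{-Q^4}.$$
All estimates below hold once $L_V$ is large.

*The game.* Fix a Schwartz probability density $K_1$ on $\mathbb R^{6d}$ whose Fourier transform is supported in the unit ball. Put $K(Y)=Q^{12d}K_1(Q^2Y)$. For $Y=(Y_1,\dots,Y_d)$ define
$$h_b^M(Y)=\frac{\mathbf 1[\max_j|Y_j|\le3]}{Q}\;G_b^M\big(Q\rho(Y_1),\dots,Q\rho(Y_d)\big),\qquad t_b^M=K*h_b^M .$$
For an instance $M$, the function $t_b^M$ takes values in $[0,1]$.

Let $M'=M+Q^{-3}\xi$. Apply Lemma III.3 to the map $H$ on $(\mathbb R^6\times\mathbb R)^d$ given by
$$Y_b\mapsto\Gamma_\beta(Y_b,z_b),\qquad z_b\mapsto\beta\,t_b^{M'}(Y).$$

With probability $1-o(1)$ we have $\|M'-M\|_\infty\le\gamma$. On this event, $|t_b^{M'}-t_b^M|\le\gamma/Q$. The Fourier transform of $t_b^{M'}$ is then bounded by $C$ and supported in the ball of radius $Q^2$, so
$$\|\beta t_b^{M'}\|_{\mathcal W}\le C\beta Q^{12d}e^{Q^4/2}\le1 .$$
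Thus the game is valid.

*An accurate policy reveals the answer.* We have $Q^4=o(L^{1/5})$ and $L\le n$. On the same event, Lemma III.3(a) therefore turns an $\epsilon$-accurate policy into a point $(Y,z)$ with residual at most $\beta\gamma/6$ in each coordinate. Lemma III.4 gives
$$|Y_b|\le2,\qquad|\rho(Y_b)-t_b^M(Y)|\le CQ^{-2}.$$

Set $y_b=Q\rho(Y_b)$. Suppose $G_b^M\equiv j$ on $y+[-\frac1{10},\frac1{10}]^d$. Then $h_b^M\equiv j/Q$ on a ball of radius $c/Q$ about $Y$. By Chebyshev's inequality, $K$ has mass $O(Q^{-2})$ outside that radius. Hence $|y_b-j|=O(1/Q)\le\frac1{10}$. So $y$ is stable, and Lemma III.2 recovers $v_0$.

*Counting calls.* Only the $d$ components $\beta t_b^{M'}$ depend on $M'$. They are affine in $M'$ and do not involve $z$. By Lemma III.3(b), each call can be answered with $d$ linear measurements of $M'$. If the game is invalid, we stop the algorithm at its call budget and allow any output.

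We have found $v_0$ with probability at least $2/3-o(1)\ge0.65$. By Lemma III.1, the number of calls is at least
$$cN/\log N\ge Q^{B-1}\ge L^{(B-1)/22}\ge L^{c_0V}.\qquad\blacksquare$$

Some upper limit on $\log(1/\epsilon)$ is necessary, because $2^n$ calls reveal a two-action game completely.

### B. Algorithm Update

We next show that the exponent has the right order. From now on, assume only that $n/\tau^2\le V$. In particular $1/\tau\le\sqrt V$.

Let $\mu_i$ be uniform on $\mathcal A_i$, and put $\mu=\prod_i\mu_i$. Write $\|\cdot\|$ for the norms of $L^2(\mu)$ and of $\mathcal H=\bigoplus_iL^2(\mu_i)$. On the box $\Theta=\{\theta\in\mathcal H:0\le\theta_i(a)\le1/\tau\}$, define
$$\pi_{\theta,i}\propto e^{\theta_i},\qquad\Phi(\theta)=\frac{d\pi_\theta}{d\mu},\qquad F(\theta)_i=\frac{\bar r_i^{\pi_\theta}}\tau .$$

Then $F=R\Phi$, where $(R\phi)_i(a)=\langle r_i(a,\cdot),\phi\rangle/\tau$. Here $r_i(a,\cdot)$ is viewed as a function that ignores coordinate $i$. With HS denoting the Hilbert–Schmidt norm,
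$$\|R\|_{\rm HS}^2\le V,\qquad\|R\phi\|_\infty\le\sqrt V\|\phi\|,\qquad\|\Phi(\theta)\|^2\le e^{V/4}.\tag{3}$$
The first two bounds follow from $|r_i|\le1$. For the third, $\ell_i(s)=\log\mathbb E_{\mu_i}e^{s\theta_i}$ has $\ell_i''\le1/(4\tau^2)$, and $\log\|\Phi\|^2=\sum_i[\ell_i(2)-2\ell_i(1)+\ell_i(0)]$.

In round $k$, let $\Pi_k$ be the orthogonal projection onto the span of $\Phi(\theta^1),\dots,\Phi(\theta^{k-1})$. Earlier answers determine $R\Pi_k$. The algorithm chooses a solution of
$$\theta^k=\mathrm{clip}_{[0,1/\tau]}\big(R\Pi_k\Phi(\theta^k)\big),\tag{4}$$
which exists by Brouwer's theorem. It submits $\pi_{\theta^k}$ and computes $e_k=\|F(\theta^k)-\theta^k\|$. If $e_k^2\le8e^{-\sqrt V}\epsilon$, it returns $\pi_{\theta^k}^+$.

The output is $\epsilon$-accurate. Indeed, each agent's density is at most $e^{\sqrt V}$ on $\Theta$. Taylor's theorem for the log-partition function then gives
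$$\sum_i\mathrm{KL}(\pi_{\theta,i}\|\pi_{\theta',i})\le\tfrac12e^{\sqrt V}\|\theta-\theta'\|^2,$$
and the claim follows from (2).

### C. Convergence Analysis

Put $q=\lfloor V/4\rfloor$. The next lemma, proved in the Appendix, places all approximate equilibria near one small linear space.

**Lemma III.6.** *For every game and $0<\delta\le1/2$, some subspace of $L^2(\mu)$ of dimension at most $C(\log(1/\delta))^q$ is within distance $C\delta$ of $\Phi(\theta)$ for all $\theta\in\Theta$ with $\|F(\theta)-\theta\|\le\delta$.*

**Theorem III.7.** *Let $n/\tau^2\le V$ and $0<\epsilon\le1/2$. In every game, update (4) returns an $\epsilon$-accurate policy after at most*
$$\min\Big\{C_V\big(\log(1/\epsilon)\big)^{\lfloor V/4\rfloor+2},\ \ 1+\frac{Ve^{V/4+\sqrt V}}{8\epsilon}\Big\}$$
*calls, where $C_V$ depends only on $V$.*

*Proof.* Write $(I-\Pi_k)\Phi(\theta^k)=d_ku_k$ with $d_k\ge0$ and $\|u_k\|=1$. Clipping is nonexpansive and fixes $F(\theta^k)$, so $e_k\le d_k\|Ru_k\|$. In nonfinal rounds $d_k>0$, and the $u_k$ are orthonormal. Summing over these rounds,
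$$\sum_k(e_k/d_k)^2\le\|R\|_{\rm HS}^2\le V.\tag{5}$$
By (3), $\sum_ke_k^2\le Ve^{V/4}$. This proves the second bound. It also shows that only $O(1)$ rounds have $e_k>1/2$.

Now fix $\delta\le1/2$, and consider the $m$ nonfinal rounds with $\delta/2<e_k\le\delta$. Let $\mathsf G$ be the Gram matrix of their vectors $\Phi(\theta^k)$. Each $d_k$ is at most the distance to the span of the earlier vectors in this class. By (5) and the AM–GM inequality,
$$\det\mathsf G\ge\prod d_k^2\ge\Big(\frac{m\delta^2}{4V}\Big)^m .$$

Let $D\ge1$ be an integer bounding the dimension in Lemma III.6, and suppose $m\ge2D$. The largest $D$ eigenvalues of $\mathsf G$ sum to at most $Cm$. The others sum to at most $Cm\delta^2$. Hence
$$\det\mathsf G\le(Cm/D)^D(2C\delta^2)^{m-D}\le C_1^m\delta^{2(m-D)} .$$

Comparing the two bounds gives $(m/C_2)^m\le\delta^{-2D}$. In all cases, therefore,
$$m\le\max\{2D,\ eC_2,\ 2D\log(1/\delta)\}=O\big((\log(1/\delta))^{q+1}\big).$$
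Summing over the $O(\log(1/\epsilon))$ dyadic values of $\delta$ above the stopping level proves the first bound. $\blacksquare$

**Corollary III.8.** *Let $\tau_n\ge1$. Some algorithm reaches QRE-gap $\epsilon$ in all $n$-agent games with regularization $\tau_n$, using $\mathrm{poly}(n,\log(1/\epsilon))$ calls, if and only if $\inf_n\tau_n/\sqrt n>0$. The same holds for two-action games.*

*Proof.* Sufficiency follows from Theorem III.7. If the infimum is zero, fix any $V\ge V_0$. For infinitely many $n$ we have $\tau_n\le\tau:=\sqrt{n/V}$.

Multiplying rewards and regularization by $\tau_n/\tau$ multiplies every gap by the same factor. So reaching gap $e^{-n}/\tau^2$ at regularization $\tau_n$ yields an $e^{-n}$-accurate policy at regularization $\tau$. By Theorem III.5, this takes $n^{c_0V}$ calls for large such $n$. Since $V$ is arbitrary, no polynomial suffices. $\blacksquare$

In particular, when $1\le\tau=o(\sqrt n)$, no method with polynomially many calls per iteration can guarantee $\textit{QRE-gap}(\pi^k)\le e^{n^a}(1-n^{-a})^k$ for any fixed $a$.

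## IV. CONCLUSIONS AND FUTURE WORKS

The linear convergence guarantee of [1] extends to regularization of order $\sqrt n$, and no algorithm extends it to a smaller order. At a small multiple of $\sqrt n$, the optimal number of calls is a power of $\log(1/\epsilon)$ with exponent of order $n/\tau^2$.

Our two exponents differ by a constant factor. We have not computed $c_0$ or $V_0$, which depend on a topological extension. The exact multiple of $\sqrt n$ at which dimension-free linear convergence ends remains open. Update (4) is centralized and solves a fixed-point problem in every round, so it is also open whether an efficient independent method can match it.

## APPENDIX

### A. Proof of Lemma III.1

We use the lower bound for unique disjointness [19]. Alice and Bob hold $x,x'\in\{0,1\}^{N-1}$ with at most one common $1$. Any public-coin protocol that decides whether there is one, with error at most $1/3$, exchanges $\Omega(N)$ bits.

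*From measurements to bits.* Suppose $m\le N$ measurements suffice. Give Alice the first shares and Bob the second. By Gram–Schmidt, we may take the measurement vectors $u_k$ to be orthonormal. Given the past, answer $k$ is then $\langle u_k,M\rangle$ plus a fresh Gaussian of standard deviation $Q^{-3}$.

Each party announces its part of $\langle u_k,M\rangle$, rounded to a multiple of $Q^{-3}N^{-2}$. This takes $O(\log N)$ bits. They add a public Gaussian of the same standard deviation. Rounding changes the conditional law of the answer by at most $N^{-2}$ in total variation. We obtain a protocol with $O(m\log N)$ bits that finds $v_0$ with probability at least $0.6$ on every instance. Extend it arbitrarily to other share vectors, keeping this cost.

*From disjointness to instances.* Publicly draw a uniform permutation $\sigma$ and a uniform bijection $j:\Sigma\setminus\{v_0\}\to[N-1]$. Put
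$$W=\{v\ne v_0:x_{j(v)}x'_{j(v)}=0\}.$$
Define $S(v)=\sigma(v)$ and $P(\sigma(v))=v$ for $v\in W$, and set all other entries to $0$.

Every table bit is either publicly $0$, or equals $1-x_jx_j'$ for a public index $j$. The parties share it as $(0,0)$ in the first case and as $(2+x_j,x_j')$ in the second.

For each bit they then draw a fresh public $u\in\mathbb Z_4$ and a fair coin. According to the coin, they replace $(\alpha,\alpha')$ by
$$(\alpha+u,\ \alpha'-u)\qquad\text{or}\qquad(u-\alpha,\ 1-u-\alpha').$$
The result is uniform among the eight sharings of that bit. They run the protocol and test whether it returns $v_0$.

If $x,x'$ are disjoint, the shares form an instance, and the test succeeds with probability at least $0.6$.

Otherwise $W=\Sigma\setminus\{v_0,v_1\}$, where $v_1\ne v_0$ is uniform given $\sigma$. The law of the shares depends only on the restriction $\sigma|_W$. Exactly two equally likely pairs $(\sigma,v_1)$ produce each restriction, and they exchange $v_0$ and $v_1$. The test therefore succeeds with probability at most $1/2$.

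A constant number of repetitions decides disjointness. Hence $m\log N=\Omega(N)$. $\blacksquare$

### B. Proof of Lemma III.2

*The map.* Divide the coordinates into two *state registers* $\mathsf v,\mathsf w$ of length $B$, four *share registers* of length $2B$, and one *clock*. The *symbol* of a register is its coordinatewise rounding to $\{0,\dots,Q-1\}$, with ties rounded down. The register *shows* its symbol if it is within $1/4$ of it in every coordinate. Otherwise it is *blank*. The *phase* is the clock's symbol, capped at $21$.

The map $G^M$ sends two share registers to the two shares of $S$ at the symbol of $\mathsf v$. It sends the other two to the shares of $P$ at the symbol of $\mathsf w$. This is its only dependence on $M$.

Let $\hat S,\hat P$ be the words decoded from the current symbols of the share registers. We define three steps.

| Step $t$ | Register | Condition $E_t$ | Old word | New word |
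|---|---|---|---|---|
| 1 | $\mathsf w$ | $\mathsf v$ is not blank and $\hat S\ne0$ | $0$ | $\hat S$ |
| 2 | $\mathsf v$ | $\mathsf w$ shows a nonzero word | $\hat P$ | symbol of $\mathsf w$ |
| 3 | $\mathsf w$ | $\mathsf v$ shows a nonzero word | symbol of $\mathsf v$ | $0$ |

Let $E_t^-$ mean that $E_t$ holds and the step's register shows the old word. Define $E_t^+$ likewise with the new word. Let $\Lambda$ mean that $\mathsf w$ shows $0$. Let $U$ mean that $\Lambda$ holds and $\mathsf v$ is blank.

The map sends each state register to its own symbol, unless the table below overrides it. An entry "old" or "new" applies to the register of step $t$, and only when $E_t$ holds. The clock is sent to $21$ if the status is true and to $0$ otherwise.

| Phase ($t=1,2,3$) | Override | Status |
|---|---|---|
| $0$ | $\mathsf w\leftarrow0$ | $\Lambda$ |
| $1$ | none | $\Lambda$ |
| $6t-4$ | none | $U$ or $E_t^-$ |
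| $6t-3$ | old | $U$ or $E_t^-$ |
| $6t-2$ | old | $U$ or $E_t$ |
| $6t-1$ | new | $U$ or $E_t$ |
| $6t$ | new | $U$ or $E_t^+$ |
| $6t+1$ | none | $U$ or $E_t^+$ |
| $20$ | none | $\Lambda$, and $\mathsf v$ does not show $0$ |
| $21$ | $\mathsf v,\mathsf w\leftarrow0$ | $\Lambda$, and $\mathsf v$ does not show $0$ |

The steps follow the routes
$$(v,0)\to(v,\sigma v)\to(\sigma v,\sigma v)\to(\sigma v,0),\qquad v\ne v_0 .$$
Let $Z^0,\dots,Z^3$ be the sets of pairs at these four positions. Thus $Z^0=\{(v,0):v\ne v_0\}$ and $Z^3=\{(v,0):v\ne0\}$.

*Three facts.* Fix a stable point and work on its cube. The cube meets one phase or two consecutive phases.

**(F1)** A register sent to a word $a$ throughout the cube shows $a$ throughout. This holds because $\frac1{10}+\frac1{10}<\frac14$.

**(F2)** If every override of a state register on the cube writes $a$, then it shows $a$ everywhere or nowhere. Indeed, if it shows $a$ somewhere, its symbol is $a$ everywhere, since $\frac14+\frac15<\frac12$. Then (F1) applies. In particular, a state register that is never overridden is blank throughout or shows one word throughout.

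**(F3)** Suppose the cube meets a phase of step $t$. The other state register is then never overridden. If it is blank, $E_t$ fails throughout. If it shows a word, (F1) makes the two share registers indexed by it correct throughout. So $E_t$ is constant, and when it holds the old and new words are constant. Moreover, $E_t^-$ and $E_t^+$ say exactly that the pair shown lies in $Z^{t-1}$ and $Z^t$, respectively.

*The status is constant unless the pair shown is $(v_0,0)$.* There are three cases.

1. The phases lie in $\{0,1\}$ or in $\{20,21\}$. All overrides write $0$, so (F2) applies.

2. The phases belong to one step $t$. If $E_t$ fails, there are no overrides and the status is the constant $U$. If $E_t$ holds, then $U$ is false. On the first two and the last two phases of the step, (F2) makes the status constant. On $\{6t-3,6t-2\}$ and $\{6t-1,6t\}$, (F1) makes it true. On $\{6t-2,6t-1\}$ it is true by definition.

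3. The cube meets both phases of $\{1,2\}$, $\{7,8\}$, $\{13,14\}$ or $\{19,20\}$. There are no overrides, so what the state registers show is constant. By (F3), the two status formulas agree for $\{7,8\}$ and $\{13,14\}$. By the form of $Z^3$, they agree for $\{19,20\}$. For $\{1,2\}$, they differ only when the pair shown is $(v_0,0)$.

*The status cannot be constant.* If it were false throughout, stability would put the cube in phase $0$, where (F1) makes the status true. If it were true throughout, the cube would be in phase $21$, where (F1) makes it false. Hence $\mathsf v$ shows $v_0$. $\blacksquare$

### C. Proof of Lemma III.3

Let the actions be $\pm1$. Form $p$ groups of $s+1=\lfloor n/p\rfloor$ agents, and give the remaining agents reward zero. Put $\lambda=s/2$, so that $\lambda\ge n/(3p)$ for large $n$.

*A bounded estimator.* We use Poisson sampling. Given $s$ actions from each group and a frequency $\omega$, draw independent Poisson$(\lambda)$ counts $N_1,\dots,N_p$. If some count exceeds $s$, output zero. Otherwise choose a uniform set of $N_g$ actions from each group $g$, and multiply all the corresponding factors $1+\mathrm i\omega_ga/\sqrt\lambda$.

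Let $\mathcal E_\omega$ be the output averaged over these draws. It is symmetric within each group. Since $\mathbb E\prod_g(1+\omega_g^2/\lambda)^{N_g}=e^{|\omega|^2}$, we have $|\mathcal E_\omega|\le e^{|\omega|^2/2}$.

Suppose the actions are independent, with mean $y_g/\sqrt\lambda$ in group $g$. Without the cutoff at $s$, the expected output would be
$$\prod_g\mathbb E(1+\mathrm i\omega_gy_g/\lambda)^{N_g}=e^{\mathrm i\langle\omega,y\rangle}.$$
The cutoff has probability at most $pe^{-\lambda/3}$. By Cauchy–Schwarz, it changes the expectation by at most $\sqrt p\,e^{-\lambda/6}e^{|\omega|^2/2}$. Thus $\mathcal E(h)=\mathrm{Re}\int\mathcal E_\omega\,d\nu$ is linear in $h$ and satisfies
$$|\mathcal E(h)|\le\|h\|_{\mathcal W},\qquad|\mathbb E\,\mathcal E(h)-h(y)|\le\sqrt p\,e^{-\lambda/6}\|h\|_{\mathcal W}.\tag{6}$$

*Cancelling the softmax.* Put $\varphi(t)=\sqrt\lambda\,\mathrm{artanh}(t/\sqrt\lambda)-t$ and $J=\lfloor\lambda^{1/4}\rfloor$. For complex $|t|\le\sqrt\lambda/2$ we have $|\varphi(t)|\le|t|^3/\lambda$. Since $|\arcsin z|\le\pi/2$ on the unit disc, the function $\varphi(J\arcsin z)=\sum_{j\ge1}b_jz^j$ is bounded there by $4/J$. Hence $|b_j|\le4/J$.

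Define $\kappa(t)=\sum_{j\le J}b_j\sin^j(t/J)$. Its frequencies lie in $[-1,1]$, so
$$\|\kappa\|_{\mathcal W}\le4\sqrt e\le7,\qquad|\kappa(t)-\varphi(t)|\le e^{-J}\quad\text{for real }|t|\le J/3.\tag{7}$$

*The rewards.* Agent $i$ in group $g$ receives
$$r_i=\frac{1+a_if_i(a_{-i})}2,\qquad f_i=\frac{2\tau}{\sqrt\lambda}\,\mathcal E\big(H_g+\kappa(y_g)\big).$$
The estimator uses the other $s$ agents of group $g$ and the first $s$ agents of every other group.

If $H_g$ does not involve $y_g$, its frequencies have $\omega_g=0$. Then $\mathcal E(H_g)$ ignores group $g$ and is the same function for all its members. Its expectation is the single functional in (b).

Under the hypothesis of (a), $|f_i|\le2\sqrt{3p/V}\,(A+7)\le1$, so the rewards are valid. Take an $\epsilon$-accurate policy, and put $x_i=\mathbb Ea_i$ and $u_i=\mathbb Ef_i$. By (1) and Pinsker's inequality,
$$|x_i-\tanh(u_i/2\tau)|\le\delta:=\sqrt{2\epsilon}/\tau .\tag{8}$$
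In particular $|x_i|\le2/\tau\le1/2$.

For $i,j$ in one group, symmetry gives $|u_i-u_j|\le|x_i-x_j|$. Together with (8), this yields $|x_i-x_j|\le4\delta$.

Let $y_g=\sqrt\lambda\,x_i$ for the first agent $i$ of group $g$. Then $|y_g|\le2\sqrt V\le J/3$. Replacing every mean in each group $g$ by $y_g/\sqrt\lambda$ costs $O(n\delta^2)=O(\epsilon)$ in KL divergence, and hence $O(\sqrt\epsilon)$ in total variation. Now (6) and (8) give
$$y_g+\varphi(y_g)=\frac{\sqrt\lambda\,u_i}{2\tau}+O(\sqrt\epsilon)=H_g(y)+\kappa(y_g)+O\big(\sqrt\epsilon+e^{-\lambda/6}\big).$$
Part (a) follows from (7), since $J\ge n^{1/5}$ for large $n$. $\blacksquare$

### D. Proof of Lemma III.4

All constants here are absolute. Identify $\mathbb R^6$ isometrically with the symmetric $3\times3$ matrices under the Frobenius norm. Let
$$\mathcal P=\{uu^\top:|u|=1\},$$
which is a copy of the real projective plane.

*A field vanishing exactly on $\mathcal P$.* We use two classical theorems of Hopf.

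- The outward normal on the boundary of a tube around a closed submanifold of Euclidean space has degree equal to the submanifold's Euler characteristic [20, §6].
- A map from the boundary of a compact connected oriented $6$-manifold to $S^5$ extends over the manifold if its degree is zero [21, Ch. 3, §6].

On a small tube around $\mathcal P$, put $f(Y)=Y_0-Y$, where $Y_0$ is the nearest point of $\mathcal P$. Outside a large ball, put $f(Y)=-Y$. The map $-f/|f|$ has degree $\chi(\mathcal P)=1$ on the boundary of the tube, and degree $1$ on the large sphere.

The region between them is connected, because $\mathcal P$ has codimension four. The degree on its boundary is $1-1=0$, so $f$ extends over it without zeros. After smoothing, shrinking the tube and enlarging the ball, $f$ is smooth. It satisfies $|f(Y)|\ge c_1\,\mathrm{dist}(Y,\mathcal P)$ everywhere, for some $c_1\in(0,1]$.

*Approximation in $\mathcal W$.* Let $\psi(Y)=e^{(1-|Y|^2)/4}$, which equals $1$ on $\mathcal P$. Its Fourier transform is a multiple of $e^{-|\omega|^2}$, so $\psi$ times any polynomial belongs to $\mathcal W$. The function $f(Y)+Y-\psi(Y)Y$ is Schwartz and vanishes on $\mathcal P$.

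Let the polynomials $p_j$ be $\mathrm{tr}\,Y-1$ and the entries of $Y^2-Y$. Their common zero set is $\mathcal P$. Their differentials have rank four on $\mathcal P$, as one checks at $\mathrm{diag}(1,0,0)$ and transports by rotation. Hence
$$f(Y)+Y-\psi(Y)Y=\sum_jp_j(Y)h_j(Y)$$
for some Schwartz maps $h_j$. To obtain them, use Hadamard's lemma near $\mathcal P$, divide by $\sum_jp_j^2$ away from $\mathcal P$, and patch with a partition of unity.

Approximate each $h_j$ in the Schwartz topology by a map $\tilde h_j$ with compactly supported Fourier transform. Put $\Gamma_0(Y)=\psi(Y)Y+\sum_jp_j(Y)\tilde h_j(Y)$, whose components lie in $\mathcal W$. The error $\sum_jp_j(\tilde h_j-h_j)$ vanishes on $\mathcal P$, and its derivative can be made uniformly small. We can therefore arrange that
$$|\Gamma_0(Y)-Y-f(Y)|\le\tfrac{c_1}4\,\mathrm{dist}(Y,\mathcal P)\quad\text{for all }Y.\tag{9}$$

*Steering.* For $a\in\mathbb R^3$, let $\Omega(a)$ be the matrix of $u\mapsto a\times u$. With brackets denoting the commutator, define
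$$\Gamma_\beta(Y,z)=\Gamma_0(Y)+\psi(Y)\,[\Omega(\beta,\sin z,0),Y],\qquad\rho(Y)=\frac{Y_{12}}{\max(Y_{11},1/2)} .$$
The components of $\Gamma_\beta$ have $\mathcal W$-norm bounded uniformly in $\beta\le1$.

Under the hypotheses of the lemma, $\sin z=\beta t+O(\beta\gamma)$. The field $D(Y)=\psi(Y)[\Omega(1,t,0),Y]$ is bounded and Lipschitz, and
$$|\Gamma_0(Y)-Y+\beta D(Y)|\le C\beta\gamma .$$
By (9), $\mathrm{dist}(Y,\mathcal P)=O(\beta)$. For small $\gamma_0$, it follows that $Y$ lies in the tube and $|Y|\le2$.

Write $Y=uu^\top+Z$ with $Z$ normal to $\mathcal P$, so that $f(Y)=-Z$. The vector $D(uu^\top)$ is tangent to $\mathcal P$ and has length $\sqrt2\,|(1,t,0)\times u|$. Orthogonality and (9) give
$$\sqrt{|Z|^2+\beta^2|D(uu^\top)|^2}\le\big(\tfrac14+C\beta\big)|Z|+C\beta\gamma .$$
Hence $|Z|=O(\beta\gamma)$ and $|(1,t,0)\times u|=O(\gamma)$. So $Y$ is within $O(\gamma)$ of the orthogonal projector onto $(1,t,0)$, where $\rho$ equals $t$. $\blacksquare$

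### E. Proof of Lemma III.6

Let $\mathcal H_0\subset\mathcal H$ consist of the tuples with mean-zero components. Define
$$X(\theta)_i=\frac{e^{\theta_i}}{\mathbb E_{\mu_i}e^{\theta_i}}-1,\qquad\Psi(x)=\prod_i(1+x_i),\qquad T=X\circ R\circ\Psi,\qquad\mathcal X=X(\Theta)\subset\mathcal H_0 .$$
Then $\Phi=\Psi\circ X$ and $T\circ X=X\circ F$. Thus $T$ is the map $\pi\mapsto\pi^+$, written in terms of densities.

*Step 1: analytic bounds.* Consider complex $\theta$ within sup-distance $1/2$ of $\Theta$. There $|\mathbb Ee^{\theta_i}|\ge e^{-1/2}\cos(1/2)$ and $\|1+X_i\|_\infty\le C$. The derivative of $X$ sends $h$ to the tuple with components
$$(1+X_i)\big(h_i-\mathbb E[(1+X_i)h_i]\big).$$
So $X$ is $C$-Lipschitz there in the norm of $\mathcal H$. Since $X(0)=0$, the set $\mathcal X$ is bounded by $C$.

On complexified $\mathcal H_0$ we have $\|\Psi(x)\|^2=\prod_i(1+\|x_i\|^2)\le e^{\|x\|^2}$. By Cauchy's estimates, $\Psi$ is Lipschitz on each ball, with a constant depending only on its radius. By (3), $T$ is therefore holomorphic and bounded by $C$ on a complex $c$-neighborhood of $\mathcal X$. After shrinking $c$, its first two derivatives are bounded by $C$ as well.

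*Step 2: the derivative is small in total.* At $x\in\mathcal X$, with policy $\pi$, use the Fisher norm $\|h\|_x^2=\sum_i\mathbb E_{\mu_i}[|h_i|^2/(1+x_i)]$. It is within a factor $C$ of $\|h\|$.

An orthonormal basis consists of the perturbations $\dot\pi_j=\pi_jg$, where $j\in[n]$ and $g$ runs over an orthonormal basis of the mean-zero functions in $L^2(\pi_j)$. All these functions $g$ are orthonormal in $L^2(\pi)$.

The corresponding derivative of $\bar r_i^\pi(a)$ is $\mathbb E_\pi[r_i(a,\cdot)g]$. By Bessel's inequality, the squares of these derivatives sum to at most $\mathrm{Var}_\pi\,r_i(a,\cdot)\le1/4$. A change $\dot u$ in marginalized rewards changes $\pi_i^+$ by a vector of squared Fisher norm $\mathrm{Var}_{\pi_i^+}(\dot u)/\tau^2\le\mathbb E_{\pi_i^+}\dot u^2/\tau^2$. Summing over $i$ and $g$,
$$\|DT(x)\|_{\rm HS}^2\le V/4\quad\text{from }\|\cdot\|_x\text{ to }\|\cdot\|_{T(x)} .\tag{10}$$

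*Step 3: local reduction to $q$ variables.* Choose $c_2>0$ with $\sqrt{V/(4(q+1))}\le1-3c_2$. Let $\varrho>0$ be a sufficiently small constant, chosen last. Take $x^0\in\mathcal X$ with $\|T(x^0)-x^0\|\le\varrho$, and put $x^1=T(x^0)$.

By (3), the logits of $x^1$ and $T(x^1)$ differ by $O(\varrho)$ in sup norm. Their Fisher norms thus agree up to a factor $e^{O(\varrho)}$. In the rest of this step, balls and projections refer to $\|\cdot\|_{x^1}$.

By (10), singular value number $q+1$ of $DT(x^1)$ is at most $1-2c_2$. So some orthogonal projection $\Pi$ of rank at most $q$ makes $(I-\Pi)DT(x^1)$ have norm at most $1-2c_2$. By Step 1, $(I-\Pi)DT$ has norm at most $1-c_2$ on a closed complex ball about $x^1$. Its radius $s$ depends only on $V$.

For complex $\zeta$ in the range of $\Pi$, of norm less than $c_2s/2$, consider
$$x\mapsto x^1+\zeta+(I-\Pi)\big(T(x)-x^1\big).\tag{11}$$
Since $T(x^1)-x^1=O(\varrho)$, this is a contraction of the ball into itself. Its fixed point $x^*(\zeta)$ is holomorphic in $\zeta$, as a uniform limit of the iterates.

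Now let $x\in\mathcal X$ satisfy $\|x-x^0\|\le\varrho$ and $\|T(x)-x\|=O(\delta)$. For small $\varrho$, the point $x$ lies in the ball, and $\zeta=\Pi(x-x^1)$ has norm at most $c_2s/4$. The map (11) moves $x$ by $(I-\Pi)(T(x)-x)$. Hence $x-x^*(\zeta)=O(\delta)$, and so $\Psi(x)-\Psi(x^*(\zeta))=O(\delta)$.

The function $\Psi\circ x^*$ is bounded and holomorphic on a ball in at most $q$ variables. On the ball of half the radius, its Taylor polynomial of degree $\lceil\log_2(1/\delta)\rceil$ has error $O(\delta)$. The coefficients of this polynomial span a space of dimension $O((\log(1/\delta))^q)$. This space is within $O(\delta)$ of all the vectors $\Psi(x)$ considered.

*Step 4: covering.* By (3), for every $j$ the operator $R$ is within $\sqrt{V/j}$ of an operator of rank at most $j$. Also, $\Phi(\Theta)$ is bounded and $X$ is Lipschitz. Therefore $T(\mathcal X)=X(R\Phi(\Theta))$ can be covered by $O(1)$ sets of diameter $\varrho/2$.

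It follows that the points $x\in\mathcal X$ with $\|T(x)-x\|\le\varrho/4$ fall into $O(1)$ classes of diameter at most $\varrho$. Apply Step 3 to one point $x^0$ of each class, and add the resulting subspaces.

If $\|F(\theta)-\theta\|\le\delta$, then $x=X(\theta)$ satisfies $\|T(x)-x\|\le C\delta$. This proves the lemma when $C\delta\le\varrho/4$. For larger $\delta$, it follows from the bound on $\Phi$ in (3). $\blacksquare$
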